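# On robust revision of fuzzy belief bases and the laws of probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask in which logics partial meet revision of finite fuzzy belief bases, with degrees in [0,1], can be made *robust*. This means that the result varies continuously with the degree of the input, while any chosen part of the base is kept for as long as consistency allows. We give a necessary and sufficient condition. We then consider propositional logics which have the classical valuations among their models and whose negation is given by a non-increasing function. If the degree of a disjunction of incompatible formulas is a function of the degrees of the disjuncts, then such a logic is robust if and only if it is probability logic up to a change of scale. No Boolean law is assumed, and no regularity of the function for disjunction. If we drop the rule for disjunction and assume instead invariance under classical equivalence and substitution, then every robust logic of this kind contains a rescaled copy of probability at each finite precision. All its comparative laws are therefore laws of probability.

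## 1 INTRODUCTION

The degrees attached to information are rarely known exactly. An agent who learns that a formula holds to degree 0.501 should end up with nearly the same beliefs as one who learns that it holds to degree 0.5. Booth and Richter [4] called this requirement *robustness*. They had extended partial meet revision [1, 11] to graded belief bases in Gerla's abstract fuzzy logic [8], and had shown that the same five postulates characterise it in every instance of that framework. They left open whether some further postulate tells the instances apart, and when robustness can be achieved. They tentatively suggested that continuous truth-functional semantics would provide it.

We show that robustness does tell the instances apart, but in the opposite direction. We work with degrees in [0,1] and allow the agent to *protect* a part of its base, that is, to keep it as long as it is consistent with the input. A logic is called robust if every finite consistent base, with any protected part, has a partial meet revision operator which is continuous in the degree of the input over that range. Our first result (Theorem 1) is a criterion for robustness which applies to all of Gerla's logics over [0,1].

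The other results concern propositional logics which admit all classical valuations as models and have a non-increasing negation function. Suppose the degree of a disjunction of incompatible formulas is determined by the degrees of the disjuncts, as it is both in truth-functional logics and in probability. Then *the only robust logic is probability logic*, up to a change of scale (Theorem 2). Suppose instead that models respect classical equivalence and are closed under substitution, with no rule for disjunction at all. Then *probability is the strongest robust logic*, in the sense that every comparative law of a robust logic is a law of probability (Theorem 3). Protection cannot be omitted from the first of these statements. It is not needed, however, to refute the suggestion of [4], which fails for every continuous t-norm with the standard negation (Proposition 2).

Work on graded revision since [4] has widened its representation theorem [16] and studied the repair of probabilistic bases [6]. Continuity has been studied as a principle for inference processes, with probability taken as given [17]. The closest relatives of Theorem 2 are Cox's theorem [5, 17] and its descendants, such as [3, 19, 20]. These assume from the start that equivalent formulas have equal degrees. The versions based on functional equations also assume regularity of the combining functions, or a richness condition such as density or refinability, and Halpern showed that some such assumption is needed [9, 10]. Here the Boolean laws, the regularity and the richness are all *derived* from a requirement on revision. On the other hand our language has no conditionals, so we obtain the sum rule but not the product rule.

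The paper is organised as follows. Sect. 2 defines robustness and examines some standard logics. Sect. 3 proves the general criterion. Sect. 4 contains the two results on probability, with examples showing the role of the hypotheses. Sect. 5 concludes.

## 2 ROBUST REVISION

We use the framework of [4, 8]. A *fuzzy base* over a set $L$ of formulas is a function $u:L\to[0,1]$, read as giving lower bounds. We write $\sqsubseteq,\sqcup,\sqcap$ for the pointwise order, join and meet. The base $u_\top$ is constantly 0, and $(\phi/a)$ gives degree $a$ to $\phi$ and 0 to everything else. A base is *finite* if its support $Supp(u)=\{\theta\mid u(\theta)>0\}$ is finite.

By a *logic* we mean an abstract fuzzy deduction system over $[0,1]$ in which $u_\top$ is consistent. All we need from it is its set of consistent bases. This set is closed downwards and, by *logical compactness*, under joins of directed families. If the logic is given by a set $\mathcal M$ of *models*, a base is consistent iff it lies below some model. Any $\mathcal M$ which is closed in $[0,1]^L$ yields logical compactness.

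*The set of consistent bases is closed under pointwise limits.* Indeed, let $u$ be such a limit. The finite bases which are strictly below $u$ on their supports are consistent, and they form a directed family with join $u$. So for consistent $v$ we can define

$$U(v)(\theta)=\max\{b\mid v\sqcup(\theta/b)\text{ is consistent}\}.$$

The *remainder set* $u\perp(\phi/a)$ consists of the maximal $u'\sqsubseteq u$ for which $u'\sqcup(\phi/a)$ is consistent. Every sub-base of $u$ consistent with $(\phi/a)$ lies below a remainder [4, Prop. 5]. A *selection function* $\gamma$ assigns to each non-empty remainder set a non-empty subset of it, and assigns $\{u\}$ to the empty one. The *partial meet* operator for $u$ which it defines is

$$u\star(\phi/a)=\Big(\bigsqcap\gamma(u\perp(\phi/a))\Big)\sqcup(\phi/a).$$

Note that the selection may depend on the input only through the remainder set. Of the postulates in [4] which these operators satisfy, we need three.

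**(F1)** $a\le[u\star(\phi/a)](\phi)$  (Success)

**(F2)** If $(\phi/a)$ is consistent then so is $u\star(\phi/a)$  (Consistency)

**(F6)** If $u\sqcup(\phi/a)$ is consistent then $u\star(\phi/a)=u\sqcup(\phi/a)$  (Vacuity)

**Definition 1** *Let $v\sqsubseteq u$. An operator $\star$ for $u$ is* robust over $v$ *iff the following hold for all $\phi,\theta\in L$, as $a$ ranges over the degrees for which $v\sqcup(\phi/a)$ is consistent:*

**(R1)** $v\sqsubseteq u\star(\phi/a)$  (Protection)

**(R2)** $[u\star(\phi/a)](\theta)$ is a continuous function of $a$  (Continuity)

Robustness over $u_\top$ is just continuity on the consistent inputs, which is the property asked for in [4]. Protection expresses the kind of preference used in the worked examples there, where an item is held fixed or kept above a chosen level.

**Definition 2** *A logic is* robust *iff for all finite consistent bases $v\sqsubseteq u$ there is a partial meet operator for $u$ which is robust over $v$.*

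A familiar way to express preferences is to rank the formulas, as in linear base revision [15]. Enumerate $Supp(u)$ as a finite or infinite sequence $\theta_1,\theta_2,\dots$. Given a consistent input $(\phi/a)$, put $r_0=u_\top$ and

$$r_j=r_{j-1}\sqcup(\theta_j/b_j),\qquad b_j=\min\{u(\theta_j),\,U(r_{j-1}\sqcup(\phi/a))(\theta_j)\}.$$

Then $\bigsqcup_j r_j$ is a remainder, and it depends only on the remainder set. Selecting it defines a *priority operator* for $u$.

### 2.1 CONCRETE EXAMPLES

In the examples, and throughout Sect. 4, $L$ is the propositional language with countably many variables and connectives $\neg,\wedge,\vee,\to$. Entailment, equivalence ($\equiv$), tautology and contradiction have their classical meanings. Two formulas are *incompatible* if their conjunction is a contradiction.

#### 2.1.1 Probability Logic

The set $\mathcal M_P$ of models consists of the probability functions. These give 1 to tautologies and are additive on incompatible pairs.

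**Proposition 1** *In probability logic, every priority operator is robust over $u_\top$.*

*Proof.* The vectors $(b_1,\dots,b_j,a)$ for which $(\theta_1/b_1)\sqcup\dots\sqcup(\theta_j/b_j)\sqcup(\phi/a)$ is consistent form a polytope. So the greatest admissible value of $b_j$, given the other coordinates, is a minimum of finitely many affine functions of them. By induction, each $b_j$ in the construction above is continuous in $a$. □

#### 2.1.2 Necessity Logic

Here a base is consistent iff its support is classically consistent. Revise $u=(\neg p/1)$ by $(p/a)$. The only remainder is $u$ when $a=0$, and $u_\top$ when $a>0$. So no partial meet operator for $u$ is robust, even over $u_\top$.

#### 2.1.3 Truth-Functional Logics

In Łukasiewicz logic, with $\wedge,\vee$ read as min and max, revise $u=(\neg p/1)$ by $(p\vee(q\wedge\neg q)/a)$. The only remainder is $u$ when $a\le 1/2$, and $(\neg p/1-a)$ when $a>1/2$. Again every partial meet operator jumps. The cause is a local maximum of the input formula which is not global (compare [21]), and such maxima are unavoidable.

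We use the following standard facts about a continuous t-norm $T$ [12]. If $r$ is idempotent then $T(r,x)=\min(r,x)$. Between two consecutive idempotents, $T$ is isomorphic to the product or the Łukasiewicz t-norm.

**Proposition 2** *Let $\mathcal M$ be the set of all truth-functional valuations in which $\neg$ is $1-x$, $\wedge$ is a continuous t-norm $T$, and the other connectives are continuous. Then there is a finite consistent base for which no operator satisfying (F1), (F2) and (F6) is robust over $u_\top$.*

*Proof.* Suppose the truth function $f$ of a formula $\phi(p_1,\dots,p_k)$ has a non-global local maximum at $\xi$. Let $u$ give degree $\xi_i$ to $p_i$ and $1-\xi_i$ to $\neg p_i$. By (F6), $u\sqsubseteq u\star(\phi/f(\xi))$. If $\star$ is robust over $u_\top$, then for $a$ slightly above $f(\xi)$ a model of $u\star(\phi/a)$ gives a point close to $\xi$ at which $f\ge a$. This is impossible. Using negation, a non-global local minimum serves equally well. It remains to find one or the other.

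If $T$ is constant on an open rectangle, take $p\wedge q$. Otherwise let $h(x)=T(x,1-x)$ attain its maximum $c$ at $x_0$, so that $0<c\le1/2$. If there is an idempotent $r\in[1-c,1)$, then $\neg(q\wedge\neg q)\wedge p$ has value at least $1-c$ whenever $p$ has value at least $r$. Hence it has a positive local minimum where $q,p$ take the values $x_0,1$.

In the remaining case there is a largest idempotent $i<1$, and $i<1-c$. On $[i,1]$ the t-norm is isomorphic to the product, since it is nowhere locally constant. From $\min(i,1-i)=h(i)\le c<1-i$ we get $i<1/2$. Hence $c\ge h(1/2)>i$ and $x_0\in(i,1)$. Choose $s\in(x_0,1)$ with $h(s)<c$. The truth function

$$f_k\quad\text{of}\quad\neg(\underbrace{p\wedge\dots\wedge p}_{k})\wedge\neg(p\wedge\neg p)$$

converges uniformly on $[i,s]$ to $T(1-i,1-h(x))$. This limit is positive, and it is smaller at $x_0$ than at $i$ and $s$. So for large $k$, $f_k$ has a positive local minimum, whereas $f_k(1)=0$. □

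## 3 CHARACTERISING ROBUST LOGICS

We return to an arbitrary logic and consider two conditions.

**(Mix)** Let $w,w'$ be finite consistent bases with $w(\phi)<w'(\phi)$, and let $\varepsilon>0$. Then there is a consistent $w''\sqsupseteq w\sqcap w'$ with $w''(\phi)>w(\phi)$ and $w''(\theta)\ge w(\theta)-\varepsilon$ for all $\theta$.

**(Cont)** For each finite consistent $v$ and all $\phi,\theta$, the function $a\mapsto U(v\sqcup(\phi/a))(\theta)$ is continuous on $[0,U(v)(\phi)]$.

(Mix) says that a small step can be taken from one base towards another without giving up anything they share. When all models satisfy $m(\neg\theta)=1-m(\theta)$, (Cont) says that deduction is continuous in the degree of each premise.

**Theorem 1** *The following are equivalent for any logic:*

*(i) The logic is robust.*

*(ii) For all finite consistent $v\sqsubseteq u$, some operator for $u$ satisfying (F1), (F2) and (F6) is robust over $v$.*

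*(iii) (Mix) holds.*

*(iv) (Cont) holds.*

*Proof.* Clearly (i) implies (ii).

*(ii) implies (iii).* Take $\star$ for $w$ robust over $w\sqcap w'$. This base is consistent with $(\phi/a)$ for all $a\le w'(\phi)$. By (F6), $w\star(\phi/w(\phi))=w$. So $w''=w\star(\phi/a)$ is as required when $a$ is slightly above $w(\phi)$.

*(iii) implies (iv).* The function $h$ in (Cont) is non-increasing, and it is left-continuous because consistency is preserved by limits. Let $a<U(v)(\phi)$ and put

$$w=v\sqcup(\phi/a)\sqcup(\theta/h(a)),\qquad w'=v\sqcup(\phi/U(v)(\phi)).$$

For each $\varepsilon>0$ there is a consistent $w''\sqsupseteq v$ with $w''(\phi)>a$ and $w''(\theta)\ge h(a)-\varepsilon$. Indeed, we can take $w$ itself if $w(\phi)>a$, and use (Mix) otherwise. So $h$ is right-continuous.

*(iv) implies (iii).* Let $Supp(w)=\{\theta_1,\dots,\theta_k\}$. Put $v_0=w\sqcap w'$ and $v_j=v_{j-1}\sqcup(\theta_j/\max\{w(\theta_j)-\varepsilon,0\})$, so that $v_j\sqsubseteq w$. We claim that $U(v_j)(\phi)>w(\phi)$. For $j=0$ this is witnessed by $w'$. Suppose it holds for $j-1$. The function $a\mapsto U(v_{j-1}\sqcup(\phi/a))(\theta_j)$ is at least $w(\theta_j)$ at $a=w(\phi)$. By (Cont) it is at least $w(\theta_j)-\varepsilon$ at some larger $a$, which proves the claim for $j$. Now take $w''=v_k\sqcup(\phi/U(v_k)(\phi))$.

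*(iii) and (iv) imply (i).* The idea is to restore the formulas of $u$ in turn, each time using only half of the room available. Let $Supp(u)=\{\theta_1,\dots,\theta_n\}$. For $x\in\mathbb R^n$ with all $x_i\le u(\theta_i)$, let $x^+$ be the base giving degree $\max(x_i,0)$ to $\theta_i$. Fix $\phi$. For $a\in J=[0,U(v)(\phi)]$, let $K_a$ be the set of those $x$ for which $v\sqcup x^+\sqcup(\phi/a)$ is consistent. The largest value to which the $i$th coordinate of $x\in K_a$ can be raised within $K_a$ is

$$t_i(a,x)=\min\{u(\theta_i),\,U(v\sqcup x^+\sqcup(\phi/a))(\theta_i)\}.$$

Write $\mathbf 1=(1,\dots,1)$. Start from $x^0(a)=-\mathbf 1$. Going through the coordinates cyclically, obtain $x^{k+1}(a)$ from $x^k(a)$ by moving the current coordinate $i$ halfway to $t_i(a,x^k(a))$. The sequence increases to a limit $r(a)\in K_a$.

This limit is maximal in $K_a$. For if its $i$th coordinate could be raised by $\delta>0$, every step at $i$ would have length at least $\delta/2$. Hence $r(a)^+$ is a remainder above $v$. Now the remainder set determines whether $a\in J$, and if so it determines $K_a$ and therefore $r(a)$. So we may select $r(a)^+$ alone, making arbitrary selections from the remainder sets not covered. Then (R1) holds, and it remains to show that $r$ is continuous on $J$.

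Call $(a,x)$ *slack* if $x+2\varepsilon\mathbf 1\in K_a$ for some $\varepsilon>0$. We claim that each $t_i$ is defined near, and continuous at, every slack point of $J\times\mathbb R^n$. If $a<\max J$, then (Mix), applied as in the proof of (iv), gives $a'>a$ with $x+\varepsilon\mathbf 1\in K_{a'}$. If $a=\max J$, put $a'=a$. In either case $t_i$ is defined on the neighbourhood $[0,a']\times\{y\mid y\le x+\varepsilon\mathbf 1\}$. There it is non-increasing in each variable and, by (Cont), continuous in each variable separately. Such a function is jointly continuous [13]. (Changing the variables one at a time gives a box around the point whose least and greatest corners have nearly equal values.)

The halfway step preserves slackness. Indeed, if $(a,x)$ is slack, the new coordinate $s$ is less than $t_i(a,x)$. By continuity, $s+\delta<t_i(a,x+\delta\mathbf 1)$ for small $\delta>0$. So the new point plus $\delta\mathbf 1$ lies in $K_a$. As $(a,-\mathbf 1)$ is slack, induction shows that every $x^k$ is continuous on $J$.

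Finally, suppose $a_j\to a$ and $r(a_j)\to y$. Then $y\in K_a$, and $y\ge\lim_j x^k(a_j)=x^k(a)$ for every $k$. So $y\ge r(a)$, and $y=r(a)$ by maximality. Since $r$ is bounded, it is continuous. □

If the models form a closed convex set, then (Mix) holds with $w''=(1-\varepsilon)w+\varepsilon w'$ for $\varepsilon<1$. So every such logic is robust, and in particular probability logic is.

## 4 CHARACTERISING PROBABILITY

We now take a propositional logic given by a set $\mathcal M$ of models. We consider the following conditions, where $m$ ranges over $\mathcal M$.

**(C1)** Every classical valuation belongs to $\mathcal M$  (Classicality)

**(C2)** There is a non-increasing $N:[0,1]\to[0,1]$ such that always $m(\neg\theta)=N(m(\theta))$  (Negation)

**(C3)** There is a function $S$ such that $m(\theta\vee\phi)=S(m(\theta),m(\phi))$ whenever $\theta,\phi$ are incompatible  (Decomposability)

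**(C4)** If $\theta\equiv\phi$ then $m(\theta)=m(\phi)$  (Equivalence)

**(C5)** $m\circ\sigma\in\mathcal M$ for every substitution $\sigma$  (Substitution)

Probability logic satisfies all five. The logics of Proposition 2 satisfy (C1)–(C3) whenever their connectives are classical on $\{0,1\}$. We say that the logic is *rescaled probability* if $\mathcal M=\{g^{-1}\circ P\mid P\in\mathcal M_P\}$ for some increasing homeomorphism $g$ of $[0,1]$.

### 4.1 MIXING MODELS

In this subsection the logic is robust and satisfies (C1) and (C2).

**Lemma 1** *$N$ is a decreasing homeomorphism of $[0,1]$, and $\mathcal M$ is closed in $[0,1]^L$.*

*Proof.* By (C1), $N(0)=1$ and $N(1)=0$. By (Cont), $U((p/a))(\neg p)$ moves continuously from 1 to 0 as $a$ goes from 0 to 1. Its values are values of $N$. So $N$ is onto and, being monotone, continuous.

Let $V=\{m(p)\mid m\in\mathcal M\}$. For $k=1,3$, (Cont) shows that

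$$h_k(b)=U((\neg^kp/b))(p)=\max\{x\in V\mid N^k(x)\ge b\}$$

is continuous on $[0,1]$, with $h_k(0)=1$. Put $c=h_1(1)$. Then $[c,1]\subseteq V$, and $N(x)=1$ exactly when $x\le c$. If $N(x)=N(x')=b$ with $c\le x<x'$, then $b<1$, and $h_1$ would drop from at least $x'$ to below $x$ immediately after $b$. So $N$ is injective on $[c,1]$. If $c>0$, choose $x<1$ with $N(x)\le c$. Then $N^3(x)=0$, so $h_3(b)<x$ for all $b>0$, contradicting continuity at 0. Hence $c=0$.

A limit $m$ of models is consistent, so $m\sqsubseteq m'$ for some model $m'$. Both obey (C2). Thus $N(m(\theta))\le N(m'(\theta))$ for every $\theta$, which gives $m=m'$. □

For a finite set $F$ of formulas, let $X_F\subseteq[0,1]^F$ be the compact set of restrictions of models to $F$. Say that $z$ is *strictly between* $x$ and $y$ if, for each $\theta\in F$, either $x_\theta=z_\theta=y_\theta$ or $z_\theta$ lies in the open interval with ends $x_\theta,y_\theta$. The next lemma gives a strict form of the Menger connectedness studied in approximation theory [2].

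**Lemma 2** *Let $x,y\in X_F$.*

*(a) There are points of $X_F$ strictly between $x$ and $y$ and arbitrarily close to $x$.*

*(b) If $f$ is continuous on $X_F$ and $f(x)<t<f(y)$, then $f(z)=t$ for some $z\in X_F$ strictly between $x$ and $y$.*

*Proof.* Write $[x,y]$ for the smallest box, with sides parallel to the axes, containing $x$ and $y$.

(a) Suppose $x_\phi\ne y_\phi$. Take models restricting to $x$ and $y$. Let $w,w'$ be the finite bases which agree with these models on the formulas of $F$ and their negations, and vanish elsewhere. Apply (Mix) to $\phi$ if $x_\phi<y_\phi$, and to $\neg\phi$ otherwise. Let $z\in X_F$ come from a model of $w''$. The bounds on $\theta$ and $\neg\theta$, together with Lemma 1, show that $z\in[x,y]$, that $z_\phi\ne x_\phi$, and that $z$ can be made as close to $x$ as we wish. Repeat this from $z$ towards $y$, with sufficiently small steps, once for each coordinate in which $x$ and $y$ differ.

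(b) By (a), choose $x',y'\in X_F$ strictly between $x$ and $y$ with $f(x')<t<f(y')$. Every point of $[x',y']$ is strictly between $x$ and $y$. Among the points of $X_F\cap[x',y']$ with $f\le t$, take one, $z$, at least Euclidean distance from $y'$. If $f(z)<t$, then (a) applied to $z,y'$ gives a closer one. So $f(z)=t$. □

We refer to this as *mixing* two models, with $F$ understood to contain the formulas under discussion. Degrees on which the two models agree are preserved. The degree of one further formula can be set to any value from its degree in the first model to its degree in the second. At the two extreme values we simply take one of the given models.

### 4.2 LOGICS WITH A RULE FOR DISJUNCTION

We can now state the main result. It assumes neither (C4) nor (C5), and it assumes nothing about $S$.

**Theorem 2** *For a logic satisfying (C1)–(C3), the following are equivalent:*

*(i) The logic is robust.*

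*(ii) Every priority operator is robust over $u_\top$.*

*(iii) The logic is rescaled probability.*

*Proof.* Priority operators commute with changes of scale, so (iii) implies (ii) by Proposition 1.

Assume (ii), and let $v$ be finite and consistent. Take a priority operator for $u=v\sqcup(\theta/1)$ which ranks $\theta$ last. Whenever $v\sqcup(\phi/a)$ is consistent, it gives

$$[u\star(\phi/a)](\theta)=U(v\sqcup(\phi/a))(\theta).$$

So (Cont) holds, and (i) follows from Theorem 1.

Now assume (i). Let $\alpha_1,\dots,\alpha_4$ be the state descriptions in two variables $p,q$. Let $e_i$ be a classical valuation satisfying $\alpha_i$. Put

$$\Delta=\{(x,y)\in[0,1]^2\mid y\le N(x)\}.$$

*Step 1: $S(x,N(x))=1$ for all $x$.* Mix two classical valuations which differ on $p$, giving $p$ degree $x$. The degree of $p\vee\neg p$ remains 1.

*Step 2: If $\theta,\phi$ are incompatible and $\theta\vee\phi$ is not a tautology, then $(m(\theta),m(\phi))\in\Delta$ for every model $m$.* Suppose $m(\phi)>N(m(\theta))$. Let $e$ be a classical valuation falsifying $\theta\vee\phi$. Apply Lemma 2(b) to $e$, $m$ and $f(z)=z_\phi-N(z_\theta)$. We get a model $m'$, strictly between $e$ and $m$ on $\{\theta,\phi,\theta\vee\phi\}$, with $m'(\phi)=N(m'(\theta))$. By Step 1, $m'(\theta\vee\phi)=1$. This is incompatible with strict betweenness, because $e(\theta\vee\phi)=0$.

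Applying this step to $\theta$ and $\neg\psi$, we see that *if $\theta$ entails $\psi$ but not conversely, then $m(\theta)\le m(\psi)$.*

*Step 3: $S(x,0)=x$ for all $x$.* Write $h(x)=S(x,0)$ and $\chi=p\wedge\neg p$. Mixing $e_1$ and $e_2$ gives models with $m(\alpha_3)=m(\chi)=0$, and so with $m(\alpha_1\vee\alpha_3)=h(m(\alpha_1))$. We may prescribe $m(\alpha_1\vee\alpha_3)$ freely, so $h$ is onto. We may instead prescribe $m(\alpha_1)=x$. Both $\alpha_1$ and $(\alpha_1\vee\chi)\vee\chi$ strictly entail $\alpha_1\vee\alpha_3$. By Step 2, $x\le h(x)$ and $h(h(x))\le h(x)$ for all $x$. So $h$ fixes every point of its range, which is $[0,1]$.

*Step 4: $S$ is continuous on $\Delta$, and strictly increasing there in its second argument.* Let $\beta=\neg(\alpha_1\vee\alpha_3)$ and $F=\{\alpha_1,\beta,\alpha_1\vee\beta\}$. By Step 3, mixing $e_1$ with $e_2$ gives $(x,N(x),1)\in X_F$, and mixing $e_1$ with $e_3$ gives $(x,0,x)\in X_F$. Mixing these two points gives every $(x,y,S(x,y))$ with $y\le N(x)$. By Step 2 there are no other points. So $X_F$ is the graph of $S$ over $\Delta$, and a function with compact graph is continuous.

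Let $x<1$. Strict betweenness gives $S(x,y)<1$ for $0\le y<N(x)$. Mixing the points over $(x,y)$ and $(x,N(x))$ then gives $S(x,y)<S(x,y')$ whenever $y<y'\le N(x)$. For $x=1$ there is nothing to prove.

*Step 5: Every model gives 0 to contradictions, gives 1 to tautologies, and satisfies (C4).* Suppose a contradiction $\psi$ has $m(\psi)=s>0$. Put $\psi_1=\psi$, $\psi_{k+1}=\psi_k\vee\psi$ and $s_k=m(\psi_k)$. By Step 2, $(s_k,s)\in\Delta$. By Steps 3 and 4, $s_{k+1}=S(s_k,s)\ge s_k$. The limit $s^*$ of this sequence satisfies $(s^*,s)\in\Delta$ and $S(s^*,s)=s^*=S(s^*,0)$, contradicting Step 4. So contradictions have degree 0. By (C2) and Lemma 1, tautologies have degree 1.

If $\theta\equiv\theta'$ and $m(\theta)<m(\theta')$, then

$$1=m(\theta\vee\neg\theta')=S\big(m(\theta),N(m(\theta'))\big)<S\big(m(\theta),N(m(\theta))\big)=1,$$

which is absurd. This proves (C4).

It follows that $N$ is an involution, so $\Delta$ is symmetric. The degrees of *every* incompatible pair now lie in $\Delta$, since in the case omitted from Step 2 we have $\phi\equiv\neg\theta$. Also $S$ is commutative on $\Delta$, since every point of $\Delta$ is realised by $\alpha_1,\beta$.

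*Step 6: If $(x,y)\in\Delta$ and $(S(x,y),z)\in\Delta$, then some model gives $\alpha_1,\alpha_2,\alpha_3$ the degrees $x,y,z$.* Put $s=S(x,y)$. We describe models by these three degrees. Mixing $e_1$ with $e_4$ gives $(s,0,0)$. Mixing $e_1$ with $e_3$ gives $(s,0,N(s))$, because $\neg\alpha_1\equiv(\alpha_3\vee\alpha_2)\vee\alpha_4$ and the degrees of $\alpha_2,\alpha_4$ remain 0. Mixing these two gives $(s,0,z)$. In the same way we obtain $(0,s,z)$.

The last two models both give $\alpha_1\vee\alpha_2$ degree $s$. Since $x\le s$, we can mix them to obtain $(x,y',z)$ with $S(x,y')=s$. By Step 4, $y'=y$.

By (C4) it follows that $(y,z)$ and $(x,S(y,z))$ lie in $\Delta$, and that $S(S(x,y),z)=S(x,S(y,z))$.

*Step 7: There is an increasing homeomorphism $g$ of $[0,1]$ with $g\circ m\in\mathcal M_P$ for every model $m$.* Let $x\oplus y$ be $S(x,y)$ on $\Delta$ and 1 elsewhere. This operation is continuous, commutative and non-decreasing. It has neutral element 0, and $x\oplus x>x$ for $0<x<1$. It is also associative: if either of $(x\oplus y)\oplus z$ and $x\oplus(y\oplus z)$ is below 1, then Step 6 and commutativity show that they are equal.

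By Ling's theorem [14, 12], any operation with these properties satisfies

$$g(x\oplus y)=\min\{g(x)+g(y),\,g(1)\}$$

for some continuous, strictly increasing $g:[0,1]\to[0,\infty]$ with $g(0)=0$. Since $x\oplus N(x)=1$ for $0<x<1$, the value $g(1)$ is finite, and we normalise it to 1. When $y<N(x)$ we have $S(x,y)<1$, so $g(S(x,y))=g(x)+g(y)$. By continuity this equation holds on all of $\Delta$. Together with Step 5, this shows that $g\circ m$ is a probability function.

*Step 8: $g^{-1}\circ P$ is a model for every $P\in\mathcal M_P$.* Since $\mathcal M$ is closed, it suffices to find a model which matches $g^{-1}\circ P$ on the state descriptions in any given finite set of variables. We use induction on the number of these with positive probability. If there is just one, use (C1).

Otherwise choose two of them, $\omega$ and $\omega'$. The distributions which put their combined probability entirely on $\omega$, or entirely on $\omega'$, are matched by models. Mix these models so that $\omega$ gets degree $g^{-1}(P(\omega))$. The state descriptions other than $\omega,\omega'$ keep their degrees, and $\omega'$ gets the right degree by additivity. □

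The proof needs only two variables, so the theorem also holds in every finite language with at least two. There is no conflict with Halpern's finite counterexample [9], which concerns a single belief function rather than a class of models.

**Corollary 1** *No logic satisfying (C1) and (C2) in which disjunction is truth-functional is robust.*

*Proof.* Such a logic satisfies (C3). But in rescaled probability $p$ and $\neg p$ can have equal degrees while $p\vee p$ and $p\vee\neg p$ do not. □

It is well known that truth-functionality conflicts with the Boolean laws once intermediate degrees are allowed [7]. The usual response in fuzzy logic is to give up those laws. Step 5 shows that robustness brings them back.

### 4.3 LOGICS WITHOUT A RULE FOR DISJUNCTION

We now drop (C3). Many robust logics remain, but probability is present in each of those which satisfy the other conditions.

**Theorem 3** *Let a robust logic satisfy (C1), (C2), (C4) and (C5). For every $n\ge1$ there are degrees $0=c_0<c_1<\dots<c_n=1$ such that, for all classical valuations $e_1,\dots,e_n$, the function*

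$$\theta\mapsto c_{\,e_1(\theta)+\dots+e_n(\theta)}$$

*is a model.*

*Proof.* Call formulas $\beta_1,\dots,\beta_n$ a *partition* if each classical valuation satisfies exactly one of them. Some of them may be contradictions. For $A\subseteq\{1,\dots,n\}$ let $\beta_A$ be the disjunction of the $\beta_i$ with $i\in A$, taking a contradiction if $A$ is empty. Let $Y_n$ be the set of all vectors $A\mapsto m(\beta_A)$, over all models and all partitions. It is invariant under permutations of $\{1,\dots,n\}$.

Consider the particular partition

$$\pi_i=\neg p_1\wedge\dots\wedge\neg p_{i-1}\wedge p_i\quad(i<n),\qquad \pi_n=\neg p_1\wedge\dots\wedge\neg p_{n-1}.$$

Substituting $\beta_i$ for $p_i$ turns each $\pi_A$ into a formula equivalent to $\beta_A$. By (C4) and (C5), $Y_n=X_F$ where $F$ consists of the $\pi_A$. So $Y_n$ is compact and Lemma 2 applies to it.

We show by induction that $Y_n$ contains a vector $A\mapsto c_{|A|}$ with $0=c_0<\dots<c_n=1$. For $n=1$ use (C1). Suppose the claim holds for $n$. Inserting a contradiction into the partition at position $j$ shows that $Y_{n+1}$ contains the vectors

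$$x^j(A)=c_{|A\setminus\{j\}|}\qquad(j=1,\dots,n+1).$$

Put $y^1=x^1$, and choose $y^j\in Y_{n+1}$ strictly between $y^{j-1}$ and $x^j$. Let $y=y^{n+1}$. If $|A|=k$ with $1\le k\le n$, then the numbers $x^j(A)$ take both of the values $c_{k-1},c_k$ and no others. Hence

$$c_{k-1}<y(A)<c_k.\tag{$*$}$$

At the empty set and the full set, $y$ takes the values 0 and 1.

Next we make $y$ symmetric, by the device used to prove uniqueness of the nucleolus [18]. Let $B$ be the smallest box containing all permuted copies of $y$. Every point of $B$ satisfies $(*)$ and takes the values 0 and 1 at the empty and full sets. The set $Z=Y_{n+1}\cap B$ is compact, non-empty and invariant under permutations. Choose $z\in Z$ whose coordinates, listed in non-decreasing order, form the lexicographically greatest list.

This $z$ is unique. For suppose $z'\neq z$ in $Z$ has the same list, and let $E$ be the set of coordinates in which they differ. On $E$ the two vectors take the same values with the same multiplicities. Let $\mu$ be the least of these values. A point of $Y_{n+1}$ strictly between $z$ and $z'$ lies in $Z$, agrees with $z$ outside $E$, and exceeds $\mu$ throughout $E$. Its list is therefore greater, a contradiction.

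By uniqueness $z$ is invariant under permutations, so $z(A)=c'_{|A|}$ for some numbers $c'_k$. By $(*)$ these interlace the old ones:

$$0=c'_0<c'_1<c_1<c'_2<\dots<c'_n<c_n=c'_{n+1}=1.$$

This completes the induction.

Finally, take a model and a partition with $m(\beta_A)=c_{|A|}$ for all $A$. Given $e_1,\dots,e_n$, define the substitution $\sigma(p)=\beta_{\{i\mid e_i(p)=1\}}$. Then $\sigma(\theta)\equiv\beta_{\{i\mid e_i(\theta)=1\}}$ for every $\theta$. So $m\circ\sigma$ is the required model. □

A *comparative statement* is a Boolean combination of expressions $\theta\preceq\phi$, where $\theta\preceq\phi$ is true in $m$ iff $m(\theta)\le m(\phi)$. It is a *law* of a logic if it is true in all its models.

**Corollary 2** *Every comparative law of a robust logic satisfying (C1), (C2), (C4) and (C5) is a law of probability logic.*

*Proof.* Suppose a statement is false in some probability function. The ordering which this function gives to the formulas involved is a finite system of linear equations and inequalities, with integer coefficients, in the probabilities of the state descriptions. The system has a rational solution. So the statement is false in some $(e_1+\dots+e_n)/n$, and hence in the corresponding model from Theorem 3. □

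Probability logic satisfies these hypotheses itself, so it is the strongest such logic as far as comparative laws are concerned. For example, call a formula *accepted* if its degree exceeds that of its negation. In none of these robust logics are the accepted formulas always closed under conjunction. Robustness thus brings the lottery paradox with it.

The same hypotheses also allow us to weaken (C3) considerably.

**Corollary 3** *Let a robust logic satisfy (C1), (C2), (C4) and (C5), and let*

$$R=\{(m(\theta),m(\phi),m(\theta\vee\phi))\mid m\in\mathcal M,\ \theta,\phi\text{ incompatible}\}.$$

*Then either the logic is rescaled probability, or $R$ contains a non-empty open subset of $[0,1]^3$.*

*Proof.* By (C4) and (C5), $R=X_F$ for $F=\{p,\neg p\wedge q,p\vee q\}$. By Lemma 2(b), $R$ contains every segment parallel to an axis whose ends it contains. Mixing classical valuations and using (C4) shows that $R$ contains all points $(x,0,x)$, $(0,y,y)$ and $(x,N(x),1)$.

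If the logic is not rescaled probability, then (C3) fails by Theorem 2. So $R$ contains a vertical segment $\{(x,y)\}\times[z,z']$ with $z<z'$. Such a segment can be moved. Suppose $R$ has a point with first coordinates $(x^*,y)$, where $x^*\neq x$. Apply Lemma 2(a), and then (b), to each end of the segment and this point. For every $\varepsilon>0$ we find that

$$\{(x',y)\}\times[z+\varepsilon,z'-\varepsilon]\subseteq R$$

for all $x'$ sufficiently close to $x$ on the side of $x^*$. The same holds with the first two coordinates interchanged.

The points listed above allow moves towards either axis and towards the curve $y=N(x)$. After at most two moves we may therefore assume $x,y>0$. Now move to some $(x',y)$ with $x'<x$. Then move both segments to a common second coordinate $y'<y$. We obtain vertical segments over the four corners of a rectangle, sharing a non-degenerate range of heights. Filling in along the axes gives a solid box in $R$. □

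So, for example, any non-trivial polynomial equation linking these three degrees already forces such a logic to be rescaled probability.

### 4.4 EXAMPLES

None of the hypotheses of Theorem 2 can be omitted, and neither can protection in its condition (i).

#### 4.4.1 Omitting (C1), (C2) or (C3)

Each of the following logics has a closed convex set of consistent bases. So it satisfies (Mix) and is robust. None is rescaled probability.

- The single model with constant value $1/2$ satisfies (C2) and (C3).
- The possibility measures satisfy (C1) and (C3), with $S=\max$. Here a base is consistent iff its support contains no contradiction.
- The functions which give 1 to tautologies, are monotone under entailment and obey $m(\neg\theta)=1-m(\theta)$ satisfy every condition except (C3).

#### 4.4.2 Omitting Protection

For this example subtract $1/2$ from all degrees. For a classical valuation $e$ and $0\le r\le1/2$, let $m_{e,r}$ give $r$ to the formulas true in $e$ and $-r$ to the rest. These models form a closed set satisfying (C1)–(C3), with $S=\max$. By Corollary 1 the logic is not robust. Nevertheless every finite base $u$ has a partial meet operator which is robust over $u_\top$.

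To see this, list $Supp(u)$ by decreasing degree and write $u_s=\min(u,s)$. Given a consistent input $(\phi/a)$, find the largest $s$ for which $u_s$ is consistent with it. Select the lexicographically greatest remainder above $u_s$. This choice depends only on the remainder set.

Put $d(e)=\min\{-u(\theta)\mid e(\theta)=0\}$. Let $c$ be the maximum of 0 and the values $d(e)$ with $e(\phi)=1$. Define $c'$ likewise with $e(\phi)=0$. A model $m_{e,r}$ lies above $u_0$ iff $r=0$ or $r\le d(e)$, and in that case $u\sqcap m_{e,r}=u_r$. So for $a\le c$ the selected remainder is $u_\rho$, where $\rho=\max\{c,\min(-a,c')\}$.

For $a>c$, every valuation satisfying $\phi$ falsifies some $\theta$ with $u(\theta)>-a$. Hence $s=-a$, and the models of the input above $u_s$ have $r=a$. The selected remainder is then $u\sqcap m_{e^*,a}$, where $e^*$ satisfies $\phi$ and is lexicographically greatest on the listed formulas. This $e^*$ does not depend on $a$, and it maximises $d$ among the valuations satisfying $\phi$. So both expressions equal $u_c$ at $a=c$, and the operator is continuous.

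## 5 CONCLUSION

The postulates of partial meet revision hold in every abstract fuzzy logic, but robustness is highly selective. Over $[0,1]$ it is equivalent to the continuity condition (Cont). Among propositional logics with classical valuations and a non-increasing negation, it singles out probability as soon as disjunction is decomposable. When decomposability is replaced by invariance under equivalence and substitution, probability is still the strongest robust logic in its comparative laws. The sum rule can thus be reached from a requirement on belief change, with no appeal to betting or to a density axiom.

Several questions remain. We have not shown that the scales in Theorem 3 can be chosen compatibly for all $n$. Our modulus of continuity depends on the base, and one may ask whether probability logic has partial meet operators, robust over $u_\top$, with a modulus that does not. We do not know whether Proposition 2, which uses no protection, extends to all continuous truth tables that are classical on $\{0,1\}$. Finally, it would be interesting to weaken (C2) so as to cover calculi in which belief and disbelief vary independently.

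## References

[1] C. Alchourrón, P. Gärdenfors and D. Makinson, On the logic of theory change: Partial meet contraction and revision functions, *Journal of Symbolic Logic* **50** (1985) 510–530.

[2] A. R. Alimov, Monotone path-connectedness and solarity of Menger-connected sets, arXiv:1312.4338 (2013).

[3] S. Arnborg and G. Sjödin, What is the plausibility of probability?, arXiv:1511.07373 (2015).

[4] R. Booth and E. Richter, On revising fuzzy belief bases, in: *Proceedings of UAI'03* (2003), arXiv:1212.2444. Extended version in *Studia Logica* **80** (2005). Numbered references are to the conference version.

[5] R. T. Cox, Probability, frequency and reasonable expectation, *American Journal of Physics* **14** (1946) 1–13.

[6] G. De Bona, M. Finger, M. M. Ribeiro, Y. D. Santos and R. Wassermann, Consolidating probabilistic knowledge bases via belief contraction, in: *Proceedings of KR'16* (2016).

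[7] D. Dubois and H. Prade, Possibility theory, probability theory and multiple-valued logics: A clarification, *Annals of Mathematics and Artificial Intelligence* **32** (2001) 35–66.

[8] G. Gerla, *Fuzzy Logic: Mathematical Tools for Approximate Reasoning*, Kluwer Academic Publishers (2001).

[9] J. Y. Halpern, A counterexample to theorems of Cox and Fine, *Journal of Artificial Intelligence Research* **10** (1999) 67–85.

[10] J. Y. Halpern, Cox's theorem revisited, *Journal of Artificial Intelligence Research* **11** (1999) 429–435.

[11] S. O. Hansson, Reversing the Levi identity, *Journal of Philosophical Logic* **22** (1993) 637–669.

[12] E. P. Klement, R. Mesiar and E. Pap, *Triangular Norms*, Kluwer Academic Publishers (2000).

[13] R. L. Kruse and J. J. Deely, Joint continuity of monotonic functions, *American Mathematical Monthly* **76** (1969) 74–76.

[14] C.-H. Ling, Representation of associative functions, *Publicationes Mathematicae Debrecen* **12** (1965) 189–212.

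[15] B. Nebel, How hard is it to revise a belief base?, in: *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, Vol. 3, Kluwer Academic Publishers (1998).

[16] P. Pardo, P. Dellunde and L. Godo, Base belief change for finitary monotonic logics, in: *Proceedings of CAEPIA'09*, Springer (2010).

[17] J. B. Paris, *The Uncertain Reasoner's Companion*, Cambridge University Press (1994).

[18] D. Schmeidler, The nucleolus of a characteristic function game, *SIAM Journal on Applied Mathematics* **17** (1969) 1163–1170.

[19] J. Surace, Reconstruction of finite quasi-probability and probability from principles: The role of syntactic locality, arXiv:2602.12334 (2026).

[20] K. S. Van Horn, From propositional logic to plausible reasoning: A uniqueness theorem, arXiv:1706.05261 (2017).

[21] I. Zang and M. Avriel, On functions whose local minima are global, *Journal of Optimization Theory and Applications* **16** (1975) 183–190.
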